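# Nested Model Selection without Orthogonality: Maximal Inequalities for Bayes Factors and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parametric empirical Bayes (PEB) model of Mukhopadhyay and Ghosh for nested regressions when the design is arbitrary. The Bayes factors against the true model then need not form a martingale. We show that those of the larger models still obey Ville's inequality, with orthogonal designs as the worst case. For the smaller models Ville's inequality is false, but it holds up to an absolute constant. This gives a necessary and sufficient condition for consistency in every design. In Gaussian random designs the true dimension can be found up to an error bounded in probability, even when it is any fixed multiple of the sample size.

## 1 Introduction

This paper grows out of Mukhopadhyay and Ghosh (2003), cited below as [13]. Working in the PEB framework of George and Foster (2000), [13] consider nested orthogonal models whose true dimension $q_0$ tends to infinity. Neighbouring models cannot then be told apart, so they call a criterion consistent if, with high probability, it prefers the true model to all distant models simultaneously.

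Orthogonality makes this simultaneous comparison easy. On each side of $q_0$ the log Bayes factors are a random walk and the Bayes factors are a martingale. By the inequality of Ville (1939), the chance that some model on a given side beats the truth by a factor $a$ is at most $1/a$, however many models there are.

We ask whether this protection comes from the orthogonality or from the nesting. The answer is that nesting is enough, exactly for overfitting and up to a constant for underfitting. Nothing is assumed about the regressors. They may be collinear or of very different lengths, and the true model may contain more of them than there are observations.

Berger, Ghosh and Mukhopadhyay (2003) and Moreno, Girón and Casella (2010) prove consistency of Bayes factors in growing dimension. They compare two models at a time, in an orthogonal layout or with priors built from $(X'X)^{-1}$. Chambaz and Rousseau (2008) bound both kinds of error in order selection for i.i.d. data, using entropy conditions. General entropy bounds for likelihood ratios, such as those of Wong and Shen (1995), lose a constant factor in the exponent. Our bounds lose nothing in the exponent.

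Kneip (1994) and Bellec and Yang (2019) show that an ordering can remove all dependence on the number of candidates. Their results concern prediction risk and commuting smoothers, whereas our matrices need not commute.

Closest in spirit is Ming, Ramdas, Shen, Wang and Waudby-Smith (2026). Building on Newman and Wright (1982), they extend Ville's inequality to demi-supermartingales. We use the same classical first passage decomposition, but our Bayes factors lie outside that class (Remark 3.1). We have not seen the inequalities below elsewhere.

Section 2 sets out the model. Sections 3 and 4 prove the two maximal inequalities, and Section 5 uses them to characterize consistency. Section 6 finds how accurately the prior variance must be estimated. Section 7 treats random designs.

## 2 Nested Models with an Arbitrary Design

Let $x_1,\dots,x_p$ be any vectors in $\mathbb R^n$. Under $M_q$, $0\le q\le p$,

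$$Y=\sum_{i\le q}\beta_ix_i+\epsilon,\qquad \epsilon\sim N(0,I),$$

where the $\beta_i$ are i.i.d. $N(0,c)$ and independent of $\epsilon$. The model of [13] is the case $x_i'x_j=r\delta_{ij}$. As there, the error variance is known and the $\beta_i$ are integrated out. So $Y$ has law $P_q=N(0,K_q)$, with density $f_q$, where

$$K_q=I+c\sum_{i\le q}x_ix_i'. \tag{1}$$

Until Section 6, $c$ is known. The Bayes rule for 0-1 loss and a uniform prior on $q$ selects a maximizer $\hat q$ of $f_q(Y)$. We write $B_q=f_q/f_{q_0}$ for the Bayes factor against the true model. The part of $rc$ in [13] will be played by

$$s_q=c\,x_q'K_{q-1}^{-1}x_q=\det K_q/\det K_{q-1}-1. \tag{2}$$

We write $A\preceq B$ if $B-A$ is positive semidefinite. Each ordered eigenvalue of $A$ is then at most the corresponding one of $B$. The Frobenius norm is $\|\cdot\|_F$, the $Z_i$ are i.i.d. $N(0,1)$, and $C$ is an absolute constant that may change from line to line.

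For two models $q,q'$, let $h=(h_i)$ be the logarithms of the eigenvalues of $K_q^{-1}K_{q'}$, and put

$$\psi(q,q')=\int\min(f_q,f_{q'}),\qquad D(q,q')=-\log\int\sqrt{f_qf_{q'}}=\frac12\sum_i\log\cosh\frac{h_i}2 .$$

Thus $\psi$ is the sum of the error probabilities of the best test between the two models. By monotonicity of eigenvalues, $D(q,q_0)$ does not decrease as $q$ moves away from $q_0$. We have

$$\tfrac12e^{-2D}\le\psi\le e^{-D},\qquad \tfrac12\log\cosh(\|h\|/2)\le D\le\|h\|^2/16. \tag{3}$$

The first pair is Le Cam's inequality. The second follows from the concavity of $\log\cosh\sqrt x$.

If two centred normal laws $P,P'$ have $\|h\|\le R$, their Kullback–Leibler divergence is at most $R^2e^R$ in either direction. Applying the data processing inequality to an event $F$ gives

$$P(F)\le \frac{R^2e^R+\log 2}{\log\{1/P'(F)\}}. \tag{4}$$

## 3 Overfitting

We use the theorem of Anderson (1955). If $U$ has an even density with convex upper level sets, $V$ is independent of $U$, and $G=-G$ is convex, then $P(U+V\in G)\le P(U\in G)$.

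**Theorem 3.1.** *For every design, every $m\ge q_0$ and every $a>0$,*

$$P_{q_0}\Big\{\max_{q\ge m}B_q\ge a\Big\}\le E_{q_0}\min(1,B_m/a)\le 1/a. \tag{5}$$

*In particular $P_{q_0}\{\hat q\ge m\}\le\psi(q_0,m)$. For any given $x_1,\dots,x_m$, the first inequality in (5) is approached by adding observations and orthogonal regressors.*

So the chance of selecting any of $M_m,\dots,M_p$ is at most the total error of the best test against $M_m$ alone.

**Proof** For $q\ge m$ let

$$G_q=\{y: B_j(y)<a\ \text{ for } m\le j\le q\}.$$

For $j\ge q_0$, $2\log B_j(y)$ equals $y'(K_{q_0}^{-1}-K_j^{-1})y$ plus a constant, and is therefore even and convex. So each $G_q$ is symmetric and convex. Since $P_q$ arises from $P_{q-1}$ by adding the independent term $\beta_qx_q$, Anderson's theorem gives $P_q(G_{q-1})\le P_{q-1}(G_{q-1})$ for $q>m$.

On $G_{q-1}\setminus G_q$ we have $f_q\ge af_{q_0}$. Hence

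$$aP_{q_0}(G_{q-1}\setminus G_q)\le P_q(G_{q-1})-P_q(G_q)\le P_{q-1}(G_{q-1})-P_q(G_q).$$

Summing over $m<q\le p$,

$$aP_{q_0}(G_m\setminus G_p)\le P_m(G_m)=E_{q_0}[B_m;\,B_m<a].$$

Divide by $a$ and add $P_{q_0}\{B_m\ge a\}$ to get (5).

For sharpness, add $N^3$ observations, pad $x_1,\dots,x_m$ with zeros, and let $x_{m+i}=(cN)^{-1/2}e_{n+i}$ for $i\le N^3$, where the $e_j$ are coordinate vectors. Then $\log(B_{m+i}/B_m)$ is a random walk independent of $B_m$, with steps $\frac12\{Z_i^2/(N+1)-\log(1+1/N)\}$. On the time scale $i=2N^2t$ it converges, by Donsker's theorem, to Brownian motion with drift $-1/2$. The supremum of that process exceeds $\log b$ with probability $\min(1,1/b)$. Take $b=a/B_m$ and apply Fatou's lemma. ∎

When the null model is true, normality of the prior can be dropped as well.

**Proposition 3.1.** *Let $q_0=0$. Let the prior under $M_q$ be the law of the first $q$ terms of a sequence $\beta_1,\dots,\beta_p$ which, given some hyperparameter, are independent, symmetric and unimodal. Then (5) holds for every design.*

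**Proof** With $\mu_q=\sum_{i\le q}\beta_ix_i$, the function $B_q(y)=E\exp(y'\mu_q-\|\mu_q\|^2/2)$ is even and convex. By Khinchin's theorem, a symmetric unimodal law is a mixture of uniform laws on intervals $[-b,b]$, $b\ge0$. Given the hyperparameter and the $b$'s, the vector $\epsilon+\mu_{q-1}$ has an even log-concave density and is independent of $\beta_q$. Anderson's theorem applies conditionally, and the rest of the proof is unchanged. ∎

Thus $1/\max_qB_q$ is a valid Frequentist p-value for $M_0$. This covers Laplace, Cauchy and horseshoe priors, with or without an atom at zero, and any proper prior on $c$.

**Remark 3.1.** A demi-supermartingale would satisfy $E(B_3-B_2)g(B_1,B_2)\le0$ for all nonnegative decreasing $g$. Take $q_0=0$, $c=1$, $x_1=\eta^2(1,\theta)'$, $x_2=\eta(1,-\theta)'$ and $x_3=(0,1)'$. As $\eta\to0$, suitable sublevel sets of $B_1$ and $B_2$ tend to the strips $|y_1\pm\theta y_2|<1$. Let $g$ be the indicator of their union. Under $N(0,\mathrm{diag}(1,v))$ the union of the strips has probability

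$$P(|Z_1|<1)+\frac{2\theta\sqrt v}{\pi\sqrt e}+o(\theta),\qquad\theta\downarrow0.$$

In the limit $P_2$ has $v=1$ and $P_3$ has $v=2$. So $E(B_3-B_2)g>0$ if $\theta$, and then $\eta$, are taken small.

## 4 Underfitting

For $q<q_0$ the sets $\{B_q\ge a\}$ are convex, but their unions need not be, and the argument above breaks down. The conclusion fails too, though only by a constant.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that for every design, $m\le q_0$, $a>0$ and $0<\theta\le1$,*

$$P_{q_0}\Big\{\max_{q\le m}B_q\ge a\Big\}\le C_0\,E_{q_0}(B_m/a)^\theta. \tag{6}$$

*In particular the left side is at most $C_0/a$, and $P_{q_0}\{\hat q\le m\}\le C_0e^{-D(m,q_0)}$. The bound $1/a$ is false, already for $n=2$.*

In words, every Chernoff bound for the single model $M_m$ holds for $M_0,\dots,M_m$ together, up to the factor $C_0$. The proof rests on the following result.

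**Proposition 4.1.** *Let $J_0\preceq\dots\preceq J_T$ be positive definite, and let $Q_t=N(0,J_t^{-1})$ have density $g_t$. Then $Q_0\{\max_tg_t/g_0\ge a\}\le C_0/a$.*

**Proof of Theorem 4.1** Apply the proposition to $J_t=(1-\theta)K_{q_0}^{-1}+\theta K_{q_0-t}^{-1}$. With $q=q_0-t$ we have $g_t/g_0=B_q^\theta/E_{q_0}B_q^\theta$. If $1+w_i\ge1$ are the eigenvalues of $K_{q_0}K_q^{-1}$, then

$$E_{q_0}B_q^\theta=\prod_i(1+w_i)^{\theta/2}(1+\theta w_i)^{-1/2}.$$

Each factor is nonincreasing in $w_i$, and the ordered $w_i$ grow as $q$ decreases. So for $q\le m$, $B_q\ge a$ implies $g_t/g_0\ge a^\theta/E_{q_0}B_m^\theta$. This proves (6).

For the counterexample, let $v_j\in\mathbb R^2$ be the unit vector at angle $\pi j/N$, $1\le j\le N$, where $N\ge2$. Put

$$\alpha_j=N^{-2(N+1-j)},\qquad J_j=I+\sum_{i\le j}\alpha_iv_iv_i'.$$

We have $2J_N^{-1}\succeq I$, and consecutive $J_j^{-1}$ differ by rank one. Hence there is a design with $q_0=N+2$ and $K_{q_0-j}=2J_j^{-1}$ for $0\le j\le N$. With $y=Y/\sqrt2\sim N(0,I)$,

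$$2\log B_{q_0-j}=\log\det J_j-y'(J_j-I)y.$$

If $\|y\|\le N/\pi$, some $j$ has $|v_j'y|\le\|y\|\sin(\pi/2N)\le1/2$. For this $j$,

$$y'(J_j-I)y\le\alpha_j\Big\{\frac14+\frac{N^2}{\pi^2(N^2-1)}\Big\}\le\frac{\alpha_j}2,\qquad \log\det J_j\ge\log(1+\alpha_j)\ge\frac{3\alpha_j}4 .$$

Therefore $\max_{q<q_0}B_q\ge a_N=\exp(N^{-2N}/8)$ with probability at least $1-\exp(-N^2/2\pi^2)$. This exceeds $1/a_N$ for large $N$. ∎

To prove the proposition we need a local bound for quadratic forms.

**Lemma 4.1.** *Let $V=\frac12\sum d_j(Z_j^2-1)$ with $0\le d_j\le1$, and let $\tau^2=1+\sum d_j^2$. Then $Ee^{-|V-x|}\le C\tau/(\tau^2+x^2)$ for all real $x$.*

**Proof** We have

$$e^{-|y|}\le(1+|y|)e^{-|y|}=\frac2\pi\int e^{i\omega y}(1+\omega^2)^{-2}d\omega.$$

So the expectation is at most $\frac2\pi\int e^{-i\omega x}F(\omega)\,d\omega$, where

$$F(\omega)=(1+\omega^2)^{-2}\prod_je^{-i\omega d_j/2}(1-i\omega d_j)^{-1/2}.$$

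Two applications of Bernoulli's inequality give

$$|F(\omega)|\le(1+\omega^2)^{-(\tau^2+7)/4}\le(1+\tau^2\omega^2/8)^{-2}.$$

Also

$$\frac{F'}F=-\frac{4\omega}{1+\omega^2}-\frac12\sum_j\frac{d_j^2\,\omega}{1-i\omega d_j},$$

so $|F'/F|\le4\tau^2|\omega|$ and $|(F'/F)'|\le4\tau^2$. Hence $\int|F|\le C/\tau$ and $\int|F''|\le C\tau$. The first estimate bounds the expectation by $C/\tau$. The second, after two integrations by parts, bounds it by $C\tau/x^2$. ∎

**Proof of Proposition 4.1** *Step 1: a time scale.* By a linear change of variables take $J_0=I$. Delete repeated matrices, interpolate linearly, and continue the path by $J_T+vI$, $v\ge0$. This can only increase the maximum. If $d_j\in[0,1)$ are the eigenvalues of $I-J^{-1}$, then

$$\mathrm{KL}\{N(0,J^{-1})\,\|\,N(0,I)\}=\frac12\sum_j\{-\log(1-d_j)-d_j\}.$$

This increases continuously and strictly from $0$ to $\infty$ along the path, so we may use it as the index $t\ge0$. Write $E_t$ for expectation under $Q_t$, and put

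$$\ell_t(y)=\tfrac12\log\det J_t-\tfrac12y'(J_t-I)y,\qquad A_t=I-J_t^{-1},\qquad \sigma_t^2=1+\|A_t\|_F^2 .$$

Then $\ell_t=\log(g_t/g_0)$ and $E_t\ell_t=t$. The function $2\{-\log(1-d)-d\}-d^2$ is increasing on $[0,1)$, so

$$0\le\sigma_{t+\delta}^2-\sigma_t^2\le4\delta\qquad(\delta\ge0). \tag{7}$$

Let $W=J_t^{-1/2}J_{t+\delta}J_t^{-1/2}-I$, with eigenvalues $w_j\ge0$. Since $J_{t+\delta}^{-1}\preceq J_t^{-1}$, we have $E_{t+\delta}\ell_t\ge E_t\ell_t$. Thus

$$\frac12\sum_j\Big\{\log(1+w_j)-\frac{w_j}{1+w_j}\Big\}=E_{t+\delta}(\ell_{t+\delta}-\ell_t)\le\delta.$$

If $\delta\le1$, this forces $1+w_j\le e^3$. The term in braces equals $\int_0^{w_j}v(1+v)^{-2}dv$, which is then at least $w_j^2/(2e^6)$. Hence

$$\|W\|_F^2\le4e^6\delta\qquad(0\le\delta\le1). \tag{8}$$

*Step 2: a local estimate.* Fix $u\ge0$ and put $\Gamma(t)=\sigma_t/\{\sigma_t^2+(t-u)^2\}$. We claim that if $0\le\delta\le1$, $b\ge0$ and $b^2\delta\le4$, then

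$$E_t\exp\{b(\ell_{t+\delta}-\ell_t)-|\ell_t-u|\}\le C\,\Gamma(t). \tag{9}$$

By (8), $\|bW\|_F\le R=4e^3$. Therefore

$$E_te^{b(\ell_{t+\delta}-\ell_t)}=\prod_j(1+w_j)^{b/2}(1+bw_j)^{-1/2}\le e^{R^2/4}.$$

Tilt $Q_t$ by $e^{b(\ell_{t+\delta}-\ell_t)}$. Under the tilted law, $J_t^{1/2}Y\sim N(0,S)$ with $S=(I+bW)^{-1}$. So $\ell_t$ is distributed as $\mu-V$, where $V$ is as in Lemma 4.1 with $d_j$ the eigenvalues of $S^{1/2}A_tS^{1/2}$, and

$$\mu=t+\tfrac12\mathrm{tr}\,A_t(I-S).$$

Since $(1+R)^{-1}I\preceq S\preceq I$ and $\|I-S\|_F\le R$,

$$0\le d_j\le1,\qquad\sigma_t/(1+R)\le\tau\le\sigma_t,\qquad|\mu-t|\le R\sigma_t/2.$$

Lemma 4.1 with $x=\mu-u$ now gives (9).

*Step 3: summation.* Let $x=|t-u|$. By (7), $\sigma_t\le\sigma_u+2\sqrt x$, and

$$\sigma_u^2+x^2\le\sigma_t^2+4x+x^2\le3(\sigma_t^2+x^2).$$

So

$$\Gamma(t)\le\frac{3\sigma_u}{\sigma_u^2+x^2}+\frac6{(1+x^2)^{3/4}}.$$

The right side decreases in $x$. Its maximum and its integral are bounded by absolute constants. Hence

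$$\sum_{j\ge0}\Gamma(j\delta)\le C/\delta\qquad(0<\delta\le1). \tag{10}$$

*Step 4: chaining.* Put $u_k=u+k/(k+1)$ for $k\ge0$. Suppose $\sup_t\ell_t>u+1$. By continuity, $\ell_{t_*}>u+1$ at some dyadic rational $t_*$. Let $t_k=2^{-k}\lfloor2^kt_*\rfloor$, and take the least $k$ with $\ell_{t_k}>u_k$. If $k=0$, then $\ell_j>u$ for an integer $j$. Otherwise $t_k=t_{k-1}+2^{-k}$, so the event

$$F_{k,t}=\{\ell_t\le u_{k-1},\ \ell_{t+2^{-k}}>u_k\}$$

occurs for some multiple $t$ of $2^{-k}$.

For the first possibility, (9) with $b=0$ gives

$$Q_0\{\ell_j>u\}=E_j[e^{-\ell_j};\,\ell_j>u]\le Ce^{-u}\Gamma(j).$$

For the second, take $\delta=2^{-k}$ and $b=2^{1+k/2}\ge2$. When $\ell_t\le u_{k-1}$,

$$-\ell_t+b(\ell_t-u_{k-1})\le-u_{k-1}-|\ell_t-u_{k-1}|\le-u-|\ell_t-u|.$$

Together with (9), this gives

$$Q_0(F_{k,t})\le E_t\big[e^{-\ell_t+b(\ell_{t+\delta}-u_k)};\ \ell_t\le u_{k-1}\big]\le Ce^{-u}e^{-b/(k(k+1))}\,\Gamma(t).$$

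Adding these bounds and using (10),

$$Q_0\{\sup_t\ell_t>u+1\}\le Ce^{-u}\Big[1+\sum_{k\ge1}2^k\exp\Big\{-\frac{2^{1+k/2}}{k(k+1)}\Big\}\Big].$$

The series converges. For $a\ge e^2$ take $u=\log a-2$. Smaller $a$ are covered by taking $C_0\ge e^2$. ∎

## 5 Consistency

We use the notion of [13], requiring that $k$ depend on $\varepsilon$ alone.

**Definition** Consider a sequence of problems indexed by $n$. A criterion $A(q)$ is *consistent at $q_0$* if for each $\varepsilon>0$ there is a $k$ such that, for all large $n$,

$$P_{q_0}\{A(q_0)>A(q)\text{ whenever }|q-q_0|\ge k\}>1-\varepsilon.$$

**Theorem 5.1.** *For every design and every $x>0$,*

$$P_{q_0}\{B_q\ge1\text{ for some }q\text{ with }D(q,q_0)\ge x\}\le(1+C_0)e^{-x}. \tag{11}$$

*For any sequence of problems the following are equivalent, indices outside $[0,p]$ being ignored.*

*(a) The criterion $f_q(Y)$ is consistent at $q_0$.*

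*(b) $\lim_{k\to\infty}\liminf_n\min_\pm D(q_0\pm k,q_0)=\infty$.*

*(c) For each $\varepsilon>0$ there is a $k$ such that, for large $n$, $M_{q_0}$ can be tested against each of $M_{q_0-k}$ and $M_{q_0+k}$ with total error below $\varepsilon$.*

**Proof** On each side of $q_0$ let $m$ be the nearest index, if there is one, with $D(m,q_0)\ge x$. Apply (5) and (6) with $a=1$ and $\theta=1/2$. This proves (11) and shows that (b) implies (a). By (3), (b) and (c) are equivalent.

Suppose (a) holds and (b) fails. Then there is a sequence of pairs $(q,q_0)$ with $D$ bounded and $P_{q_0}\{B_q\ge1\}\to0$. By (3) and (4), $P_q\{B_q\ge1\}\to0$ as well. Hence $\psi\to1$, so $\|h\|\to0$. Eventually $h\ne0$, since $h=0$ means $B_q\equiv1$.

Under $P_{q_0}$,

$$\xi=\frac{\log B_q}{\|h\|}=\frac1{2\|h\|}\sum_i\{(1-e^{-h_i})Z_i^2-h_i\}$$

has mean tending to $0$, variance tending to $1/2$, and bounded fourth moment. By Hölder's inequality $E|\xi|$ stays away from zero. So does $E\xi^+$, and then by Cauchy–Schwarz so does $P(\xi>0)$. This is a contradiction. ∎

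We next give explicit bounds that involve only $k$ of the numbers $s_q$. They feature the penalty coefficient of [13],

$$\lambda(s)=\frac{1+s}{s}\log(1+s).$$

**Theorem 5.2.** *If $s_q\ge s>0$ for $q_0<q\le q_0+k$, then*

$$P_{q_0}\{\hat q\ge q_0+k\}\le P\{\chi_k^2\ge k\lambda(s)\}+P\{(1+s)\chi_k^2<k\lambda(s)\}.$$

*If $s_q\ge s$ for $q_0-k<q\le q_0$, then*

$$P_{q_0}\{\hat q\le q_0-k\}\le C_0\Big\{\frac{4(1+s)}{(2+s)^2}\Big\}^{k/4}.$$

The right sides are $\psi$ and $C_0e^{-D}$ for two models $k$ steps apart in the orthogonal case with $rc=s$. So the theorem follows from Theorems 3.1 and 4.1 and the next comparison.

**Proposition 5.1.** *Among designs with $s_{q+1},\dots,s_{q+k}\ge s$, the orthogonal design with $rc=s$ maximizes $\psi(q,q+k)$ and minimizes $D(q,q+k)$.*

**Proof** Let $U=(x_{q+1},\dots,x_{q+k})$ and $G=I_k+cU'K_q^{-1}U$. Apart from zeros, $h$ consists of the log eigenvalues of $G$, so we regard it as a point of $[0,\infty)^k$.

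The $j$th leading minor of $G$ is $\det K_{q+j}/\det K_q$. Hence the triangular Cholesky factor of $G$ has eigenvalues $\sqrt{1+s_{q+j}}$. Weyl's majorant theorem (see [10]) says that the log singular values of a nonsingular matrix majorize the log moduli of its eigenvalues. So $h$ majorizes $(\log(1+s_{q+j}))_{j\le k}$. The claim for $D$ follows, since $\log\cosh$ is convex and increasing on $[0,\infty)$.

Regard $\psi$ as a continuous symmetric function of $h$, and put $w_j=e^{h_j}-1$. On the open orthant, differentiation under the integral gives

$$\frac{\partial\psi}{\partial h_i}=\frac12E\Big[(Z_i^2-1)\,1\Big\{\sum_jw_jZ_j^2<\sum_jh_j\Big\}\Big].$$

This is at most $0$, because the indicator decreases in $Z_i^2$.

If $h_1\ge h_2$, exchanging $Z_1$ and $Z_2$ lowers $\sum w_jZ_j^2$ by $(w_1-w_2)(Z_1^2-Z_2^2)$. Averaging over the exchange shows that $\partial\psi/\partial h_1\le\partial\psi/\partial h_2$. By the Schur–Ostrowski criterion [10], $\psi$ is Schur-concave. Since it is also nonincreasing in each coordinate, the claim follows. ∎

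## 6 Estimation of c

Some assumption is needed when $c$ is unknown. If $x_{m+i}=x_i$ for $i\le m$, then $(q_0,c)=(m,2)$ and $(2m,1)$ give the same law.

In the orthogonal case [13] can substitute any consistent estimate of $c$. For arbitrary designs the accuracy required is $n^{-1/2}$. We use Le Cam's device of rounding the estimate. Write $f_{q,c'}$ and $K_q(c')$ for the quantities computed with $c'$ in place of $c$.

**Theorem 6.1.** *Suppose $\sqrt n\log(\tilde c/c)=O_P(1)$ under $P_{q_0}$. Let $\hat c$ be $\tilde c$ rounded down to the grid $\{e^{j/\sqrt n}:j\in\mathbb Z\}$. Then, for any sequence of designs,*

$$\max\{D(q,q_0):f_{q,\hat c}(Y)\ge f_{q_0,\hat c}(Y)\}=O_P(1).$$

*So the PEB criterion $f_{q,\hat c}(Y)$ is consistent whenever the criterion with known $c$ is. This is false if $n^{-1/2}$ is replaced by any slower rate.*

**Proof** Given $\varepsilon$, choose $R$ so that $|\log(\hat c/c)|\le R/\sqrt n$ with probability at least $1-\varepsilon$. At most $2R+1$ grid points lie in this range. Fix one of them, $c'$. For every $q$,

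$$e^{-R/\sqrt n}K_q(c)\preceq K_q(c')\preceq e^{R/\sqrt n}K_q(c),$$

so the pair $K_q(c),K_q(c')$ has $\|h\|\le R$.

Now $\|h\|$ is a metric on positive definite matrices ([4], Chapter 6). By the triangle inequality and (3), $D(q,q_0)\ge x$ implies that the same quantity computed with $c'$ is at least some $x'$. Here $x'$ depends only on $x$ and $R$, and tends to infinity with $x$.

Consider the event that $f_{q,c'}\ge f_{q_0,c'}$ for some $q$ with $D(q,q_0)\ge x$. By (11), its probability under $N(0,K_{q_0}(c'))$ is at most $(1+C_0)e^{-x'}$. By (4), its probability under $P_{q_0}$ tends to $0$ as $x\to\infty$, uniformly in the design and in $n$. Summing over the grid points proves the first claim. Theorem 5.1 gives the second.

For the last claim, let $\eta\to0$ with $n\eta^2\to\infty$, chosen so that $c'=1/(1+\eta)$ is on the grid. Let $k\to\infty$ with $k=o(n\eta^2)$. Take $c=1$, $q_0=n$, $p=2n$, and

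$$x_i=e_i\ \ (i\le n),\qquad x_{n+i}=e_i\ \ (i\le k),\qquad x_{n+i}=\sqrt\eta\,e_i\ \ (k<i\le n).$$

Then $s_q\ge1/2$ for $q\le n+k$. By Proposition 5.1 and Theorem 5.1, the criterion with known $c$ is consistent.

In the last $n-k$ coordinates, $K_p(c')$ assigns the true variance $2$, while $K_{q_0}(c')$ assigns $2-\eta/(1+\eta)$. These coordinates contribute to $\log(f_{p,c'}/f_{q_0,c'})$ a term with positive mean of exact order $n\eta^2$ and variance $O(n\eta^2)$. The others contribute $O_P(k)$. So with $\hat c=c'$, $M_p$ is preferred to $M_{q_0}$ with probability tending to one. ∎

## 7 Random Designs and Discussion

For a design in general position, all models with $q\ge n$ fit the data exactly. Criteria that add an increasing penalty to the residual sum of squares, such as AIC and BIC, therefore never select a dimension above $n$. The Bayes rule can find such a dimension.

**Theorem 7.1.** *Let the $x_i$ be i.i.d. $N(0,I/n)$, let $c$ be fixed and let $n\to\infty$. Suppose $p\ge2q_0$, with no upper bound on $p$.*

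*(i) If $q_0/n\to\gamma\in(0,\infty)$, then $\hat q-q_0$ has the same limit law as in the orthogonal model with $rc=s_*$, where $s_*$ is the positive root of*

$$\frac sc+\frac{\gamma s}{1+s}=1.$$

*(ii) If also a positive lower bound for $\gamma$ is known, there is a consistent PEB criterion.*

*(iii) If $q_0/n\to\infty$, then $\hat q-q_0=O_P(k_n)$, where $k_n=\min\{(q_0/n)^2,\ q_0/\sqrt n\}$. No rule has error $o_P(k_n)$ at both $q_0$ and $q_0+\lceil k_n\rceil$.*

The limit in (i) is the maximizer of a two-sided random walk, as in Hinkley (1970). The number $s_*$ is the signal to interference ratio of Tse and Hanly (1999).

**Proof** We use two standard facts. With probability tending to one, the singular values of an $n\times q$ standard normal matrix lie within $2\sqrt n$ of $\sqrt q$. If $q/n\to\gamma$, the theorem of Marchenko and Pastur (1967) gives $(c/n)\,\mathrm{tr}\,K_q^{-1}\to s_*$ in probability.

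(i) Fix $k$. Put $K=K_{q_0-k}$, $U=(x_{q_0-k+1},\dots,x_{q_0+k})$, $H=cU'K^{-1}U$ and $T=\sqrt c\,U'K^{-1}Y$. Since $U$ is independent of $K\succeq I$, Chebyshev's inequality gives $H\to s_*I_{2k}$ in probability.

Given the design, $T\sim N(0,H+H\Pi H)$, where $\Pi$ projects on the first $k$ coordinates. Let the subscript $(j)$ denote restriction to the first $j$ coordinates. Woodbury's identity gives

$$2\log(f_{q_0-k+j}/f_{q_0-k})=T_{(j)}'(I+H_{(j)})^{-1}T_{(j)}-\log\det(I+H_{(j)}).$$

In the orthogonal model $H=s_*I_{2k}$ exactly. So the Bayes factors with $|q-q_0|\le k$ converge jointly in law to those of that model, where ties have probability zero. Also $s_q\to s_*$ for $q_0-k<q\le q_0+k$. Theorem 5.2 then shows that $\hat q-q_0$ is tight. Let $k\to\infty$.

(ii) Take $m=\lfloor\delta n\rfloor$ for a known $0<\delta<\min(\gamma,1/2)$, and put

$$S=\sum_{i\le m}x_ix_i',\qquad A=S-\frac{\mathrm{tr}\,S}nI,\qquad\tilde c=\frac{|Y'AY|}{\|A\|_F^2}.$$

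Given the design, $Y'AY$ has mean $c\|A\|_F^2+c\sum_{m<i\le q_0}x_i'Ax_i$ and variance at most $2\|K_{q_0}\|^2\|A\|_F^2$. The operator norm $\|K_{q_0}\|$ is $O_P(1)$. Given $A$, the sum in the mean is centred and has variance at most $2q_0\|A\|_F^2/n^2$. Hence $\tilde c-c=O_P(1/\|A\|_F)$.

Since $S$ has rank at most $m$, $\|A\|_F^2\ge(n-m)(\mathrm{tr}\,S/n)^2$, which is of order $n$. So $\tilde c$ is $\sqrt n$-consistent. The bounds in the proof of Theorem 6.1 are uniform in the design, so that theorem applies to random designs. By Proposition 5.1 and $s_q\to s_*$, $D(q_0\pm k,q_0)$ exceeds a fixed positive multiple of $k$ with probability tending to one. This proves (ii).

(iii) Fix $t\ge1$ and let $k=\lceil tk_n\rceil$, so $k=o(q_0)$. Let $q$ be $q_0$ or $q_0-k$, and let $S=\sum_{q<i\le q+k}x_ix_i'$. All eigenvalues of $K_q$ are $(1+o_P(1))cq_0/n$, and $\|S\|=O_P(1+k/n)=o_P(q_0/n)$. So for the pair $(q,q+k)$,

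$$\|h\|^2=(1+o_P(1))(n/q_0)^2\|S\|_F^2.$$

Next,

$$E\|S\|_F^2=k+\frac{k(k+1)}n,\qquad\|S\|_F^2\ge\frac{(\mathrm{tr}\,S)^2}{\min(k,n)}=(1+o_P(1))\max(k,k^2/n).$$

By the definition of $k_n$, $(n/q_0)^2\max(k_n,k_n^2/n)=1$. Thus $\|h\|^2\ge t/2$ with probability tending to one. The upper bound follows from (3) and (11) on letting $t\to\infty$.

For $t=1$ we have $\|h\|=O_P(1)$, so by (3), $E\psi(q_0,q_0+k)$ stays away from zero. A rule with error $o_P(k_n)$ at both points would give a test with vanishing errors, which is impossible. ∎

The orthogonal model of [13] is thus extremal in two senses. It is the worst case for overfitting in Theorem 3.1, and it is the hardest case for testing in Proposition 5.1. It also gives the exact limit for proportional Gaussian designs.

Our results are for 0-1 loss and known error variance. Apart from Proposition 3.1, they are PEB statements, averaged over the coefficients of the true model. The value of $C_0$ given by our proof is far too large for numerical use. We know that the best value is finite and greater than one, and it would be interesting to find it.
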